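# Worst-Case Swap Distance Between Fixed Margin Binary Matrices with Structural Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary matrices with fixed row and column sums are usually sampled by checkerboard swaps. Fout, Fosdick and Hitt showed that with monotonic structural zeros, the swap distance between two matrices is at most half their Hamming distance. They also gave a 5 × 5 example in which other zeros force a detour. We determine how long such a detour can be. Over all patterns of structural zeros and all margins, the largest finite swap distance between $n\times n$ matrices is $2^{\Theta(n^{3/2})}$. If $n$ is large and every margin equals $d$, where $1\le d\le\sqrt n/10$, it is $(\Theta(\sqrt n/d))^{dn}$. For permutation matrices this is $\sqrt{n!}$ up to a factor exponential in $n$. Our lower bounds hold for pairs of matrices that differ in only six cells. Distances are measured within a communicating class, and we do not claim that our examples have irreducible chains.

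## 1 Introduction

In 1957, Ryser [19] proved that any two binary matrices with the same row and column sums are joined by a sequence of checkerboard swaps. Connor & Simberloff [4] later used swaps to generate random arrangements of bird species on islands. Their null model also barred certain species from certain islands. Such prohibited cells are called *structural zeros*, and Ryser's theorem does not cover them.

Fout, Fosdick & Hitt [7] returned to structural zeros when they introduced weighted swap and curveball samplers. They proved that if the zeros are monotonic, meaning that they can be arranged into a staircase, then matrices at Hamming distance $d_H$ are at most $d_H/2$ swaps apart. They also exhibited two 5 × 5 permutation matrices that differ in six cells. Two swaps would join them in the absence of zeros, but the zeros force a longer route through cells on which the matrices already agree.

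This paper asks how far that example can be pushed, and what distance bound survives when nothing is assumed about the zeros.

### 1.1 Review of Distance Bounds

#### 1.1.1 Short Swap Sequences

Without structural zeros, the distance between distinct matrices is at most $d_H/2-1$ [3], and the uniform swap chain mixes in polynomial time for all margins [8]. For permutation matrices, Dyer, Jerrum & Müller [5] show that the diameter is at most $n$ when the allowed cells form a chordal bipartite graph. Kang & Legrand-Duchesne [10] prove connectivity and rapid mixing when more than two thirds of each row and column is allowed.

#### 1.1.2 Obstructions

Structural zeros can disconnect the state space [18]. A pattern without short cycles leaves every matrix isolated, as noted in [10]. Connected instances can take exponential time to mix [1, 5].

Closest to our question, Bonamy et al. [2] prove that deciding whether two permutation matrices are joined by swaps is PSPACE-complete. They simulate the constraint logic of Hearn & Demaine [9]. Their patterns allow at most five cells per row, so they support at most $5^n$ permutation matrices. We know of no earlier superexponential lower bound for permutation matrices. Nor do we know of a general upper bound substantially below the number of states, which can be $n!$ for permutation matrices and $2^{\Theta(n^2)}$ in general.

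### 1.2 Arbitrary Structural Zeros

We show that the worst case is governed by the extremal theory of graphs without 4-cycles. Our examples start from the incidence pattern of a finite plane, which supports many matrices but permits no swaps. We add $o(n)$ rows and columns that force a swap sequence to work through all of these matrices before it can change six designated cells.

For the upper bounds, we move each matrix to a nearby "sorted" matrix and count the sorted ones. The count uses shattering, as Kozma & Moran [12] do for graph orientations, and the container method [11, 16]. Containers for constraints on both ones and zeros were developed in [15]. The scale $\sqrt{n!}$ also appears in a bound on locally optimal travelling salesman tours with random costs [14].

Section 2 states the results and reduces the upper bounds to counting. Section 3 presents the example and derives the lower bounds. The longer proofs are in the appendices.

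## 2 Swap Distance Between Binary Matrices

### 2.1 State Space

Let $W=(w_{ij})$ be a non-negative $n\times n$ weight matrix. Its *pattern* is the set $G=\{(i,j):w_{ij}>0\}$ of *allowed* cells. As in [7], $\mathcal A'(\mathbf r,\mathbf c)$ denotes the set of binary matrices with row sums $\mathbf r$, column sums $\mathbf c$, and all ones in $G$.

For $i<i'$ and $j<j'$, a *rectangle* consists of the *diagonal* corners $(i,j),(i',j')$ and the *antidiagonal* corners $(i,j'),(i',j)$. A *swap* applies to a rectangle in $G$ with ones on one pair of corners and zeros on the other, and exchanges the two. Let $\operatorname{dist}(A,B)$ be the least number of swaps taking $A$ to $B$.

**Definition 2.1.** $D(n)$ is the largest finite value of $\operatorname{dist}(A,B)$ over all $n\times n$ patterns, all margins, and all $A,B\in\mathcal A'(\mathbf r,\mathbf c)$. $D(n,d)$ is the same maximum when every row and column sum equals $d$.

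### 2.2 Worst-Case Distance

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$ and all integers $1\le d\le\sqrt n/10$,*
$$\left(\frac{\sqrt n}{4d}\right)^{dn}\le D(n,d)\le\left(\frac{C\sqrt n}{d}\right)^{dn}.$$
*The lower bound holds for a pair of matrices at Hamming distance six.*

**Theorem 2.** *As $n\to\infty$,*
$$2^{(1-o(1))n^{3/2}}\le D(n)\le 2^{O(n^{3/2})}.$$
*The lower bound holds for a pair of matrices at Hamming distance six.*

The case $d=1$ is the setting of the example in [7]. Six cannot be lowered, because matrices with equal margins at Hamming distance four differ by one swap.

### 2.3 Sorted Matrices

**Definition 2.2.** A binary matrix supported on $G$ is *sorted* if no rectangle in $G$ has ones on its antidiagonal corners and zeros on its diagonal corners.

**Theorem 3.** *Every $n\times n$ pattern supports at most $2^{O(n^{3/2})}$ sorted matrices. For $n\le k\le n^{3/2}$, at most $(C'n^{3/2}/k)^k$ of them have exactly $k$ ones, where $C'$ is an absolute constant.*

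Appendix A contains the proof. To deduce the upper bounds, note that a swap from the antidiagonal to the diagonal increases $\sum_{i,j}ij\,a_{ij}$ by $(i'-i)(j'-j)\ge1$. This sum lies in $[0,n^4]$, so every matrix is within $n^4$ swaps of a sorted one.

On a shortest path, the matrices in positions $0,3n^4,6n^4,\dots$ must lead to different sorted matrices, or the path could be shortened. Hence, if $\mathcal A'(\mathbf r,\mathbf c)$ contains $N$ sorted matrices, every finite distance is less than $3n^4N$. This gives the upper bound of Theorem 2 and, with $k=dn$, that of Theorem 1.

### 2.4 Weighted Swap and Curveball Algorithms

A curveball trade exchanges equally many ones between two rows, using only allowed cells. It is therefore a product of at most $n/2$ swaps.

Let $A,B$ be a pair from either lower bound, and choose any weights with the corresponding pattern. The weighted swap chains of [7] started at $A$ and at $B$ have disjoint supports at all times $t<\operatorname{dist}(A,B)/2$. The same holds for the weighted curveball chains when $t<\operatorname{dist}(A,B)/n$. At these times, one of the two laws is at total variation distance at least $1/2$ from any given distribution. In particular, on permutation matrices both algorithms can need $n^{n/2}e^{-O(n)}$ steps to mix within the communicating class of the observed matrix.

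## 3 Example: Lines and Points of a Finite Plane

Let $q$ be prime. Index rows by *lines* $(a,b)\in\mathbb Z_q^2$ and columns by *points* $(x,y)\in\mathbb Z_q^2$. Let $H$ be the pattern that allows a cell when $y\equiv ax+b\pmod q$. Every row and column has $q$ allowed cells. Two lines share at most one point, so $H$ contains no rectangle.

**Theorem 4.** *Let $\mathcal X$ be the set of binary matrices supported on $H$ with given margins, all positive, and suppose $\mathcal X\neq\emptyset$. One can extend $H$ by $M=O(q^{3/2}\log^3q)$ rows and $M$ columns, each with sum one, keeping the given margins, so that two matrices $A,B$ on the extended pattern satisfy*
$$d_H(A,B)=6\qquad\text{and}\qquad|\mathcal X|\le\operatorname{dist}(A,B)<\infty .$$

The new rows and columns simulate a small computer that uses the cells of $H$ as its memory. It lists $\mathcal X$ in place and can then change a flag. Running it backwards restores everything except the flag, which occupies six cells. The main difficulty is to address $q^3$ cells with far fewer than $q^2$ new rows, all of sum one, without creating shortcuts. Appendices B and C carry this out.

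We now derive the lower bounds. For large $n$, the prime number theorem with its classical error term gives a prime $q$ with
$$1-\frac2{\log^2n}\le\frac q{\sqrt n}\le1-\frac1{\log^2n}.$$
Then $n/\log^2n\le n-q^2\le4n/\log^2n$, while $M=O(n^{3/4}\log^3n)$.

**Unrestricted margins.** By König's theorem, $H$ is a disjoint union of $q$ permutation matrices. There are $2^{q^3-q^2}$ matrices on $H$ that contain the first of them. Their margins are positive and take at most $q^{2q^2}$ values. Some margins therefore have $|\mathcal X|\ge2^{(1-o(1))n^{3/2}}$. Apply Theorem 4 and pad to order $n$ with isolated ones, each the only allowed cell in its row and column. This proves the lower bound of Theorem 2.

**Margins equal to $d$.** Group the permutation matrices into $d$ disjoint subpatterns of $H$, each with $f=\lfloor q/d\rfloor$ cells per row and column. Egorychev and Falikman [6] proved that an $N\times N$ doubly stochastic matrix has permanent at least $N!/N^N\ge e^{-N}$. Each subpattern therefore supports at least $(f/e)^{q^2}$ permutation matrices. Adding one from each gives distinct matrices with all margins $d$. For large $n$ we have $f/e\ge0.3\sqrt n/d$, so
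$$|\mathcal X|\ge\left(\frac{0.3\sqrt n}{d}\right)^{dq^2}\ge\left(\frac{0.3\,e^{-2/\log n}\sqrt n}{d}\right)^{dn}\ge\left(\frac{\sqrt n}{4d}\right)^{dn}.$$

Apply Theorem 4. It remains to raise the sums of the $M$ extra rows and columns to $d$. Append fewer than $d$ isolated ones so that $d$ divides $M$. Split the extra rows into sets of $d$, and for each set add $d-1$ columns that are allowed, and equal to one, exactly on that set. Treat the extra columns symmetrically.

The order is now at most $q^2+2M\le n-d$. Complete it to $n$ with a circulant diagonal block having $d$ ones per row and no other allowed cells. Every padding row or column has ones in all its allowed cells, so it takes part in no swap. Distances are unchanged, which proves the lower bound of Theorem 1.

## 4 Discussion

With monotonic zeros, matrices that differ in six cells are at most three swaps apart [7]. With arbitrary zeros, such matrices already attain the worst-case distance, to the precision of Theorems 1 and 2.

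The bounds of both theorems also hold for the largest possible number of communicating classes. Every class contains a sorted matrix, and on the pattern $H$, padded with a diagonal block as above, every matrix is a class of its own.

We have not determined the best constants in either theorem. We also do not know whether the lower bounds can be attained when the whole state space is connected. Finally, our pairs differ by one alternating hexagon, the additional move considered in [7, 18]. It is natural to ask whether graphs with neither 4-cycles nor 6-cycles govern the worst case once that move is permitted.

## A Proof of the Bound on Sorted Matrices

Here we prove Theorem 3. Identify a matrix with its set of ones. A set of cells is a bipartite graph on $2n$ vertices, whose 4-cycles are its rectangles.

**Any number of ones.** A family $\mathcal F$ *shatters* a set $S$ if every subset of $S$ equals $X\cap S$ for some $X\in\mathcal F$. Pajor's lemma [17] states that $\mathcal F$ shatters at least $|\mathcal F|$ sets. A set shattered by the sorted matrices lies in $G$ and contains no rectangle. Kleitman & Winston [11] proved that there are $2^{O(n^{3/2})}$ graphs on $2n$ vertices without a 4-cycle. This gives the first assertion.

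**Supersaturation.** For the second assertion we use Theorem 1.5 of Morris & Saxton [16] for 4-cycles, which reads as follows in our notation. There are constants $0<\delta<1$, $\Lambda\ge1$ and $K_0$ such that every set $U$ of $Kn^{3/2}$ cells, with $K\ge K_0$, contains a family $\mathcal R$ of at least $\delta K^4n^2$ rectangles in which

- every cell lies in at most $\Lambda K^3\sqrt n$ members, and
- every pair of cells lies in at most $\Lambda K\sqrt n$ members.

We may assume $K_0\ge2\Lambda/\delta$. Put $\eta=\delta/(128\Lambda)$ and $\lambda=k/n^{3/2}$.

A *stage* is a pair $(\mathcal F,U)$, where $U\subseteq G$ and $\mathcal F$ is a nonempty family of sorted matrices with $k$ ones that all agree outside $U$. Its weight is
$$Z(\mathcal F,U)=\sum_{X\in\mathcal F}\lambda^{|X\cap U|}.$$
We claim that if $|U|=Kn^{3/2}$ with $K\ge K_0$, then some stage $(\mathcal F',U')$ satisfies
$$|U'|\le(1-\eta/2)|U|,\qquad Z(\mathcal F,U)\le\eta^{-1}e^{O(kK^{-1/2}\log K)}Z(\mathcal F',U').\tag{1}$$

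**Exposing zeros.** Put each cell of $U$ in a set $R$ independently with probability $\gamma=K^{-1/2}$. Let $L=16\Lambda K^2\sqrt n$. A member of $\mathcal R$ is *exposed* if both its diagonal corners are in $R$. It is *kept* if, in addition, each of its antidiagonal corners is an antidiagonal corner of at most $L$ exposed members.

Condition on a given member being exposed, and fix one of its antidiagonal corners. Any other member shares at most one diagonal corner with it. So the expected number of exposed members with the fixed antidiagonal corner is at most
$$1+2\gamma\Lambda K\sqrt n+\gamma^2\Lambda K^3\sqrt n\le L/4 .$$
By Markov's inequality at both antidiagonal corners, every member is kept with probability at least $\gamma^2/2$.

For $X\in\mathcal F$, define a graph $\Gamma_X$ on $U$ by joining the antidiagonal corners of each kept member whose diagonal corners are both outside $X$. Different members give different edges, and all degrees are at most $L$. Given $R$, the graph depends only on $X\cap R$. Since $X$ is sorted, $X\cap U$ is an independent set in $\Gamma_X$.

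At most $k\Lambda K^3\sqrt n\le\delta K^4n^2/2$ members of $\mathcal R$ meet $X$. The expected number of edges of $\Gamma_X$ is therefore at least $\delta K^3n^2/4=2\eta L|U|$. There are never more than $L|U|/2$ edges, so there are at least $\eta L|U|$ with probability at least $2\eta$. Also, $|X\cap R|>\gamma k/\eta$ with probability at most $\eta$.

Call $X$ *good* if $\Gamma_X$ has at least $\eta L|U|$ edges and $|X\cap R|\le\gamma k/\eta$. Each $X$ is good with probability at least $\eta$. Fix an $R$ for which the good matrices carry at least a fraction $\eta$ of the weight.

**Shrinking $U$.** For a good $X$, we run the algorithm of [11]. Start with $V=U$. While $|V|>(1-\eta/2)|U|$, delete from $V$ the first cell of maximum degree in $\Gamma_X[V]$. If that cell is in $X$, record it and delete its neighbours too. None of those neighbours is in $X$.

Before each step, $V$ spans at least $\eta L|U|/2$ edges, so the chosen cell has degree at least $\eta L$. Hence at most $|U|/(\eta L)\le n/(\eta K)$ cells are recorded. Let $S$ consist of these cells together with $X\cap R$. Since $n\le k$,
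$$|S|\le a:=\frac{2k}{\eta\sqrt K}.$$

The set $S$ determines $X\cap R=S\cap R$, and hence $\Gamma_X$. It then determines the whole run, because a chosen cell is in $X$ exactly when it is in $S$. Let $U_S=V\setminus R$ for the final $V$. Then $X\cap(U\setminus U_S)=S$. So the good matrices with a given $S$ form a stage $(\mathcal F_S,U_S)$, and
$$\eta Z(\mathcal F,U)\le\sum_S\lambda^{|S|}Z(\mathcal F_S,U_S).$$
With $\tau=K^{-3/2}\le1$, we have
$$\sum_{S\subseteq U,\ |S|\le a}\lambda^{|S|}\le\tau^{-a}(1+\tau\lambda)^{|U|}\le K^{3a/2}e^{k/\sqrt K}.$$
The heaviest of the stages $(\mathcal F_S,U_S)$ therefore satisfies (1).

**Iteration.** Start with $U=G$ and the family $\mathcal F$ of all sorted matrices with $k$ ones, which we may assume is nonempty. Its weight is $\lambda^k|\mathcal F|$. Apply (1) until $K<K_0$, which takes $O(\log n)$ rounds. The values of $K$ used decrease geometrically and are at least 2, so the sum of $K^{-1/2}\log K$ over all rounds is $O(1)$. The final stage has weight at most $(1+\lambda)^{K_0n^{3/2}}\le e^{K_0k}$. Thus $\lambda^k|\mathcal F|\le e^{O(k)}$, as required. ∎

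## B A Small Program That Lists All Matrices

This is the first half of the proof of Theorem 4. A *memory* is any binary matrix $X$ supported on $H$. A line or point is *short* if its sum in $X$ is below its prescribed margin. The *deficiency* of $X$ is the prescribed total number of ones minus the number present.

**Addresses.** Write residues as integers in $[0,q-1]$, and let $h=\lfloor\sqrt q\rfloor$. Group points $(x,y)$ by the pair $(x,\lfloor y/h\rfloor)$. Group lines $(a,b)$ by the triple $(a,\ b\bmod h,\ \lfloor b/h^2\rfloor)$. There are $O(q^{3/2})$ groups of each kind. Lines in the same group are parallel and share no point.

*A line group $T$ and a point group $P$ span at most one cell of $H$.* Indeed, two such cells would give $y-y'\equiv b-b'\pmod q$. Here $|y-y'|\le h-1$, and $b-b'$ is a multiple of $h$ of absolute value at most $h^2-h$. The two sides differ by less than $q$, so they are equal, and hence both are zero.

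When this cell exists, let $E(T,P)$ be the matrix with a single one there. Otherwise $E(T,P)$ is undefined. Put $E(\varnothing,P)=0$. Give each group a unique name of length $O(\log q)$, so that every cell of $H$ has exactly one *address* $(T,P)$.

**The machine.** We use a deterministic Turing machine with a fixed finite control and alphabet. Its tape has $s=O(\log^2q)$ squares and initially holds $q$. An initial segment of the tape is the *main address field*. Besides ordinary steps, the machine can *read* the addressed cell of $X$, *remove* a one from it, or *insert* a one into it. These three instructions change neither the tape nor the head position.

A configuration consists of the control state, head position, tape and memory. It has no successor if the machine has halted or the next step is impossible, for example because the address names no cell. Otherwise it has exactly one.

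**Lemma B.1.** *There is such a machine that, started with the lexicographically first matrix of $\mathcal X$ as its memory, passes through every matrix of $\mathcal X$ and halts. Throughout this run, no margin is exceeded and the deficiency is at most two.*

*Proof.* Order the cells of $H$ as $z_1,\dots,z_{q^3}$ by $(a,b,x)$. Orient the cell of line $t$ and point $p$ as $t\to p$ if it holds a one, and as $p\to t$ otherwise. Let $\Delta_k(X)$ be the digraph of the cells after $z_k$.

For $X\in\mathcal X$, call $k$ *free* if some $X'\in\mathcal X$ agrees with $X$ before $z_k$ and differs at $z_k$. The cells where two members of $\mathcal X$ differ form arc-disjoint directed cycles, and reversing a directed cycle preserves the margins. So $k$ is free exactly when the arc of $z_k$ closes a directed path of $\Delta_k(X)$ into a cycle. Savitch's recursion [20] tests for a path of length at most $\ell$ in an $N$-vertex digraph in space $O(\log^2N)$. The machine can therefore test freeness and find the first arcs of shortest paths.

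For a free $k$ with $z_k=(t,p)$, the following *exchange* changes $z_k$ and no earlier cell.

1. If $X_{tp}=1$, remove this one, set $p^*=p$, and take $t$ as the goal. Otherwise remove the one on the first arc $t\to p^*$ of a shortest path from $t$ to $p$ in $\Delta_k(X)$, and take $p$ as the goal.
2. While the distance from $p^*$ to the goal in the current $\Delta_k(X)$ is at least two, let $p^*\to t'\to p'$ begin a shortest path. Remove $(t',p')$, insert $(t',p^*)$, and set $p^*=p'$.
3. Insert $(t,p^*)$.

The unused part of each shortest path remains intact. So the distance to the goal is finite and decreases in each pass of step 2. Between passes only $t$ and $p^*$ are short, each by one. At step 3, either $p^*\to t$ is an arc of $\Delta_k(X)$, or the goal is $p=p^*$ and $z_k$ is still zero. The final insertion is thus valid and returns the memory to $\mathcal X$.

To move to the next matrix, find the largest free $k$ at which $X$ is zero, and halt if there is none. Exchange at $k$. Then, for $l=k+1,\dots,q^3$ in turn, exchange at $l$ if $l$ is free and $z_l$ holds a one. This produces the lexicographic successor. ∎

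**Programs.** A *program* has finitely many variables, each with a finite set of values. Four of them are *registers*, whose values are $\varnothing$ and the line groups. A *state* consists of the values of the variables and a memory $X$.

Each *rule* acts on one variable $Y$. It may be applied when its *guard* $Y_1=v_1,\dots,Y_m=v_m$ holds, where $Y_1,\dots,Y_m$ are distinct from each other and from $Y$. There are two kinds of rule.

- A *switch* changes a non-register $Y$ from one of two specified values to the other, in either direction.
- An *access* specifies a register $Y$ and a point group $P$. It changes $Y$ from $v$ to any $v'$, and changes $X$ to $X+E(v,P)-E(v',P)$, provided that both terms are defined and the result is binary.

Our program has the four registers, one variable for each tape square, and one for each square of two *spare address fields*. It also has a binary *flag* and a *counter*. The counter has one *main value* for each pair of a control state and a head position, and further values introduced below. Initially the state describes the start of the run in Lemma B.1, the flag is zero, and the registers equal $\varnothing$.

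We include switches that change the spare fields arbitrarily at main values, and switches that change the flag at halting main values. The flag occurs in no guard.

**Links.** All remaining rules belong to *links*. Each link joins two counter values $\alpha$ and $\omega$.

- A *test link* switches the counter between $\alpha$ and $\omega$ under any one of a list of guards on the tape and spare fields.
- A *write link* changes a tape square from $a$ to $a'\ne a$. It has a new counter value $\mu$. The counter switches between $\alpha$ and $\mu$ if the square holds $a$, and between $\mu$ and $\omega$ if it holds $a'$. The square switches between $a$ and $a'$ when the counter is $\mu$.
- A *removal link* for an address field has a new counter value $\mu_Y$ for each register $Y$, with these rules:
  - The counter switches between $\alpha$ and $\mu_Y$ if $Y=\varnothing$.
  - For each $P$, the access $(Y,P)$ is permitted if the counter is $\mu_Y$ and the point part of the field names $P$.
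  - For each $T$, the counter switches between $\mu_Y$ and $\omega$ if $Y=T$ and the line part of the field names $T$.
- An *insertion link* is a removal link with its ends exchanged.

Call the tape, spare fields and memory the *data*. Every link has a partial injection $\varphi$ on the data with the following property. Crossing from $\alpha$ to $\omega$ applies $\varphi$, crossing back applies $\varphi^{-1}$, and entering and leaving at the same end changes nothing.

This is clear for test and write links. While the counter is $\mu_Y$, only $Y$ and $X$ can change. The address $(T,P)$ is fixed, and every access preserves $X+E(Y,P)$. Since $Y=\varnothing$ at the end $\alpha$ and $Y=T$ at the end $\omega$, the map $\varphi$ removes a one from the addressed cell.

A *chain* is a series of links joined at new counter values. Only the counter can change at a joint. So a chain has the same property, with the composition of its maps.

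**Simulating a step.** From each main value we build chains to the main values that can follow it.

- An ordinary step uses a test link or a write link for each possible scanned symbol.
- A removal or insertion uses the corresponding link for the main field.
- Reading a one uses a removal and then an insertion at the main address.
- Reading a zero uses one chain for each $j\in\{0,1,2\}$. It tests that the first $j$ spare fields differ from the main field, and removes ones at those $j$ addresses. It then inserts and removes a one at the main address. Finally it reinserts the $j$ ones in reverse order.

Inequality of two fields is a list of $O(\log q)$ guards, one for each position and pair of distinct symbols. Addresses are unique, so the last kind of chain can be crossed only if the addressed cell is zero, and it restores $X$. Thus crossing any chain forwards takes a configuration to its successor.

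There are $O(s)$ links, each with $O(q^{3/2})$ rules whose guards have length $O(\log q)$. The total number of values, rules and guard conditions is
$$O(q^{3/2}\log^3q).\tag{2}$$

**Lemma B.2.** *Starting from the initial state, at least $|\mathcal X|$ rule applications are needed to change the flag.*

*Proof.* We use the observation from [13] that a deterministic computation gains nothing from backward steps. Between visits to main values, the configuration stays the same, moves to its successor, or moves to a predecessor. The number of steps the machine needs to halt from the current configuration therefore changes by at most one. It starts at $|\mathcal X|-1$ or more, and must reach zero before one further rule can change the flag. ∎

## C Simulation With Structural Zeros

Here we realize the program by swaps and finish the proof of Theorem 4. Add a variable, the *lock*, that has only one value. Make the condition that the lock has this value the first condition of every guard.

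**The pattern.** Besides the points, the columns are:

- a *display* $\beta_Y$ for each variable $Y$, and a *home* $g_{Y,v}$ for each of its values $v$;
- four homes $g_{P,1},\dots,g_{P,4}$ for each point group $P$;
- private *corridor* columns $u_0,\dots,u_m$ for each rule with guard $Y_1=v_1,\dots,Y_m=v_m$.

A home $g_{Y,T}$, with $Y$ a register and $T$ a line group, is a *port*. All other homes are *terminals*.

The *work area* of a switch of $Y$ between $v$ and $v'$ is $\{\beta_Y,g_{Y,v},g_{Y,v'}\}$. The work area of an access $(Y,P)$ consists of $\beta_Y$, all homes of $Y$, the points of $P$, and the homes of $P$.

The rows and their allowed columns are as follows.

| Row | Allowed columns |
|---|---|
| Line $t$ in group $T$ | its points, and the four ports $g_{Y,T}$ |
| *Marker* $(Y,v)$ | $\beta_Y$, $g_{Y,v}$, and $u_{l-1}$ of each rule whose $l$-th condition is $Y=v$ |
| *Blank* $(P,j)$, for $1\le j\le4$ | the points of $P$, and $g_{P,j}$ |
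| *Usher* $l$ of a rule, for $1\le l\le m$ | $\beta_{Y_l}$ and $u_l$ |
| *Plug*, one per variable | all terminals, and the last corridor column of every rule |
| *Runner* of a rule | its corridor, $\beta_{Y_1},\dots,\beta_{Y_m}$, and its work area |

Every new row and column has sum one. There are equally many new rows and columns, and by (2) their number is $O(q^{3/2}\log^3q)$. We say that a row *sits on* a column if it has a one there.

**Resting matrices.** A matrix is *resting* if every runner sits on its $u_0$ and every usher $l$ sits on its $u_l$. In a resting matrix each display $\beta_Y$ holds a marker $(Y,v)$, and the other markers are at home. We take $v$ as the value of $Y$, and the submatrix of lines and points as the memory. This assigns a program state to each resting matrix.

The table shows that in a resting matrix:

- the port $g_{Y,T}$ holds a line exactly when $Y=T$;
- a terminal that does not hold its own marker or blank holds a plug;
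- the deficiency equals the number of registers different from $\varnothing$, and also the number of blanks sitting on points.

Let $A$ be a resting matrix for the initial state. One is obtained by putting all blanks at home and one plug on the home of each displayed marker.

**Swaps without a runner.** The two rows in a swap must have two allowed columns in common. We check the pairs that do not include a runner.

- Lines in different groups share at most one point and no port.
- A line has at most one point in any point group, so it shares at most one column with a blank.
- A corridor column admits at most one marker, and the last one admits none. So a marker shares at most its display with another marker, and at most its home with a line or plug.
- A blank and a plug share one home.
- No other row apart from a runner is allowed on both columns of an usher. The only marker that can be allowed on $u_l$ belongs to $Y_{l+1}\ne Y_l$.
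- The remaining pairs of different kinds share no column, and neither do blanks of different groups.

This leaves swaps of two plugs, of two blanks of one group, and of two lines of one group between ports. Call these swaps *idle*. They move no marker, usher or runner. They change neither the memory nor the set of ports holding lines.

**Lemma C.1.** *Between consecutive resting matrices in any swap sequence, the program state either stays the same or changes by one application of a rule.*

*Proof.* An idle swap leaves a resting matrix resting, with the same state. So suppose the runner of some rule leaves its column $u_0$. The only other row allowed on $u_0$ is the lock's marker, which must sit there until the runner returns. Meanwhile no other runner can leave its own first column, since it would have to move onto $u_0$. Every non-idle swap therefore pairs our runner with a non-runner that shares two allowed columns with it.

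Let $Y$ be the variable on which the rule acts. The possible partners, with the columns they share with the runner, are:

- marker $(Y_l,v_l)$, sharing $u_{l-1}$ and $\beta_{Y_l}$;
- usher $l$ of this rule, sharing $\beta_{Y_l}$ and $u_l$;
- plugs, sharing $u_m$ and the terminals of the work area;
- markers of $Y$, lines and blanks, sharing only columns of the work area.

Thus the runner walks along the path
$$u_0,\ \beta_{Y_1},\ u_1,\ \dots,\ \beta_{Y_m},\ u_m,$$
and it enters or leaves the work area only at $u_m$. Each edge of this path has its own partner, which moves only when that edge is crossed. Crossings of an edge alternate in direction. So when the runner returns to $u_0$, all these partners are back in place and the matrix is resting.

The first crossing from $u_{l-1}$ to $\beta_{Y_l}$ requires $Y_l=v_l$. Hence only $Y$ and $X$ can have changed, and only if the guard holds.

For a switch, no line shares two columns with the runner, and among the markers of $Y$ only the two specified ones do. So $X$ is unchanged, and $Y$ is unchanged or switched.

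For an access $(Y,P)$, a line of group $T$ shares with the runner the port $g_{Y,T}$ and at most one point. If $E(T,P)$ is undefined, whether this port holds a line cannot change. Otherwise, a swap of the runner with a line of $T$ moves a one between this port and the cell with address $(T,P)$. Consequently
$$X+\sum_TE(T,P)$$
is invariant, where the sum is over those $T$ for which $E(T,P)$ is defined and $g_{Y,T}$ holds a line. At rest, $g_{Y,T}$ holds a line exactly when $Y=T$. Any net change is therefore an application of the access. ∎

**Performing rules.** If the guard of a rule holds in a resting matrix, its runner can walk to $u_m$, follow one of the routes below, and walk back.

1. *Switching $Y$ from $v$ to $v'$.* The route is $u_m,\ g_{Y,v},\ \beta_Y,\ g_{Y,v'},\ u_m$. The partners are a plug, the two markers, and the same plug. The net change is six cells, all in the three columns of the work area.
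2. *Removing a one at $(t,p)\in T\times P$ when the deficiency is at most three.* Some register $Y$ equals $\varnothing$, and some blank $(P,j)$ is at home. For the access $(Y,P)$, the route is
$$u_m,\ g_{Y,\varnothing},\ \beta_Y,\ g_{Y,T},\ p,\ g_{P,j},\ u_m .$$
The partners are a plug, markers $(Y,\varnothing)$ and $(Y,T)$, the line $t$, the blank, and the same plug.
3. *Inserting a one at $(t,p)$ when $X_{tp}=0$ and both $t$ and $p$ are short.* The line $t$ sits on some port $g_{Y,T}$, so $Y=T$. Some blank $(P,j)$ sits on $p$. Follow route 2 in reverse.

Route 1 moves no line or blank. Hence, under the conditions in 2 or 3, a removal or insertion link can be crossed through the value $\mu_Y$ of the register found there.

**Running the machine.** By Lemma B.1, the deficiency in the machine's run is at most two and no margin is exceeded. So the routes perform its ordinary steps, removals, insertions and readings of ones.

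To read a zero at $(t,p)$, choose a one in line $t$ unless $t$ is already short, and a one in column $p$ unless $p$ is already short. These exist because the margins are positive. Write their addresses in the spare fields and use the corresponding chain. After the removals both $t$ and $p$ are short, and the deficiency never exceeds four. So every link of the chain can be crossed.

We thus obtain a swap sequence from $A$ to a resting matrix in which the machine has halted. None of these swaps involves the flag's display or homes. Switch the flag by route 1, which changes six cells in those three columns. Then undo all the earlier swaps in reverse order. This is possible because the columns they use are as they were before the flag was switched.

The result is a resting matrix $B$ with $d_H(A,B)=6$ and $\operatorname{dist}(A,B)<\infty$. The flag differs between $A$ and $B$, so Lemmas C.1 and B.2 give $\operatorname{dist}(A,B)\ge|\mathcal X|$. This proves Theorem 4. ∎
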